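# A Short Proof of the Null Space Theorem for Discrete Hessian Eigenmaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hessian LLE looks for low-dimensional coordinates of a data set in the null space of an alignment matrix. Ye and Zhi gave conditions on the neighborhoods under which this null space consists exactly of the affine functions of the original coordinates. In this paper, we give a short and self-contained proof of their theorem, with the same hypotheses and conclusion. The proof shows that a null vector vanishing on an initial group of neighborhoods vanishes everywhere. We also shorten the passage to local coordinates and the justification of nested neighborhoods.

*Keywords:* Hessian Eigenmaps, Alignment Matrix, Null Space, Zero Forcing

## 1. Introduction

Data described by many variables are often governed by only a few parameters. In the usual model, we observe points $m_i=\psi(\tau_i)\in\mathbb{R}^n$, $1\le i\le N$, where $\psi$ is a local isometry on a connected subset of $\mathbb{R}^d$, and we wish to find $T=[\tau_1,\ldots,\tau_N]$.

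Several methods approach this problem by assembling local linear constraints into one matrix and computing its null space. For Local Tangent Space Alignment (LTSA) [1], this null space is analyzed in [2, 3] and related to affine rigidity in [4]. For Hessian Eigenmaps, Donoho and Grimes [5] proved a null space theorem in the continuous setting and proposed the numerical procedure Hessian LLE. Its asymptotic behavior is studied in [6], and a variant with more general weights in [7]. Its discrete analysis differs from that of LTSA, because a vector can satisfy the Hessian constraints of a neighborhood without being affine there.

Ye and Zhi [8, Theorem 3.3] proved that the Hessian alignment matrix $\Phi$ nevertheless satisfies

$$\mathsf{null}(\Phi)=\mathsf{span}([e,T^T]),$$

provided that every neighborhood has a path of rigid connections to a full spanning subcollection. These terms are defined in Section 2. Their proof, the only one known to us, enlarges the subcollection one neighborhood at a time. Each enlargement [8, Lemma 3.6] reorders the points, embeds the local operators in two different spaces, separates two cases, and counts the rank of a block triangular matrix.

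In this paper, we follow the zeros of a single null vector instead. This removes the enlargement lemma together with all the intermediate collections and their matrices. The device is borrowed from zero forcing [9], where the nullity of a matrix is bounded by showing that a null vector vanishing on a suitable set of indices is zero. The theorem and the definitions are those of Ye and Zhi, but no result of [8] is used in our proofs.

Section 2 recalls the definitions. Section 3 proves the theorem and transfers it to local coordinates. Section 4, which is not needed for the theorem, treats nested neighborhoods, and Section 5 concludes.

**Notation.** We write $e$ for a vector of ones, and $\mathsf{span}(B)$, $\mathsf{null}(B)$ and $B^\dagger$ for the column space, null space and Moore–Penrose inverse of $B$. We use the following textbook facts. The matrices $BB^\dagger$ and $B^\dagger B$ are the orthogonal projectors onto $\mathsf{span}(B)$ and $\mathsf{null}(B)^\perp$ respectively, $\mathsf{null}(B^\dagger)=\mathsf{null}(B^T)$, and $(B^\dagger)^\dagger=B$. If the entries of $x$ are indexed by a set $\boldsymbol S$, then $x|_{\boldsymbol U}$ is the subvector indexed by $\boldsymbol U\subset\boldsymbol S$.

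## 2. Discrete Hessian Eigenmaps

In this section, we recall the setting of [8]. For an ordered set $\boldsymbol S_0=\{\tau_1,\ldots,\tau_k\}\subset\mathbb{R}^d$, let $T_0=[\tau_1,\ldots,\tau_k]$ and $A_0=[e,T_0^T]$. Thus $\mathsf{span}(A_0)$ consists of the vectors of values of affine functions on $\boldsymbol S_0$. The set has *dimension* $d$ if its affine hull is $\mathbb{R}^d$. This means that no nonzero affine function vanishes on it, that is, $\mathsf{rank}(A_0)=d+1$.

**Definition 2.1.** Let $Y_0$ be the $k\times d(d+1)/2$ matrix whose columns list the values on $\boldsymbol S_0$ of the monomials $t_at_b$, $1\le b\le a\le d$. The *discrete Hessian operator* of $\boldsymbol S_0$ is

$$H_0=Z_0^\dagger,\qquad\text{where } Z_0=(I-A_0A_0^\dagger)Y_0 .$$

Now let $\boldsymbol S=\{\tau_1,\ldots,\tau_N\}$ be the union of subsets $\boldsymbol S_1,\ldots,\boldsymbol S_s$, and let $A_i,Y_i,Z_i,H_i$ be the above matrices for $\boldsymbol S_i$. The columns of $H_i$ are indexed by the points of $\boldsymbol S_i$.

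**Definition 2.2.** Let $E_i$ be the selection matrix with $E_i^Tx=x|_{\boldsymbol S_i}$ for $x\in\mathbb{R}^N$. The *Hessian alignment matrix* of the collection $\{\boldsymbol S_1,\ldots,\boldsymbol S_s\}$ is

$$\Phi=\sum_{i=1}^s E_iH_i^\dagger H_iE_i^T. \tag{1}$$

The collection is *full spanning* if $\boldsymbol S$ has dimension $d$ and $\mathsf{rank}(\Phi)=N-(d+1)$, that is, $\dim\mathsf{null}(\Phi)=d+1$. For a subcollection, both notions are defined with its own union in place of $\boldsymbol S$.

**Definition 2.3.** Let $H_{j\setminus i}$ consist of the columns of $H_j$ indexed by $\boldsymbol S_j\setminus\boldsymbol S_i$. We say that $\boldsymbol S_j$ is *rigidly connected* to $\boldsymbol S_i$, and write $\boldsymbol S_j\to\boldsymbol S_i$, if these columns are linearly independent. An empty set of columns counts as independent. The arrows are the edges of the *associated graph* of the collection.

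## 3. Null Space Analysis

We first determine the null space in the original coordinates, and then show that local coordinates give the same matrix.

### 3.1. Hessian Alignment Matrix

The following is the main theorem of [8].

**Theorem 3.1** (Ye and Zhi [8, Theorem 3.3]). *Let $\boldsymbol S=\{\tau_1,\ldots,\tau_N\}=\bigcup_{i=1}^s\boldsymbol S_i\subset\mathbb{R}^d$ have dimension $d$, and let $\Phi$ be the Hessian alignment matrix of $\{\boldsymbol S_1,\ldots,\boldsymbol S_s\}$. Suppose that $\{\boldsymbol S_1,\ldots,\boldsymbol S_p\}$ is full spanning for some $1\le p\le s$, and that the associated graph has a directed path from each $\boldsymbol S_j$ with $j>p$ to one of $\boldsymbol S_1,\ldots,\boldsymbol S_p$. Then $\mathsf{null}(\Phi)=\mathsf{span}([e,T^T])$, where $T=[\tau_1,\ldots,\tau_N]$.*

**Proof:** Each $H_i^\dagger H_i$ is an orthogonal projector with the same null space as $H_i$. Hence $x^T\Phi x=\sum_i\|H_i^\dagger H_i\,x|_{\boldsymbol S_i}\|_2^2$, and

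$$\Phi x=0\iff H_i\,x|_{\boldsymbol S_i}=0\ \text{ for all } i. \tag{2}$$

Since $Z_i^TA_i=Y_i^T(I-A_iA_i^\dagger)A_i=0$ and $\mathsf{null}(H_i)=\mathsf{null}(Z_i^T)$, we have $H_iA_i=0$. As $A_i=E_i^T[e,T^T]$, it follows from (2) that $\mathsf{null}(\Phi)$ contains the $(d+1)$-dimensional space $\mathsf{span}([e,T^T])$.

Let $\boldsymbol U=\boldsymbol S_1\cup\cdots\cup\boldsymbol S_p$, and let $\Phi_{\boldsymbol U}$ be the Hessian alignment matrix of $\{\boldsymbol S_1,\ldots,\boldsymbol S_p\}$. By (2), applied to both collections, the restriction $x\mapsto x|_{\boldsymbol U}$ maps $\mathsf{null}(\Phi)$ into $\mathsf{null}(\Phi_{\boldsymbol U})$, which has dimension $d+1$. It therefore suffices to show that this linear map is injective.

Suppose that $\Phi x=0$ and $x|_{\boldsymbol U}=0$. If $\boldsymbol S_j\to\boldsymbol S_i$ and $x$ vanishes on $\boldsymbol S_i$, then

$$0=H_j\,x|_{\boldsymbol S_j}=H_{j\setminus i}\;x|_{\boldsymbol S_j\setminus\boldsymbol S_i}. \tag{3}$$

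The columns of $H_{j\setminus i}$ are independent, so $x$ vanishes on $\boldsymbol S_j$ as well. Following the given paths backwards from $\boldsymbol S_1,\ldots,\boldsymbol S_p$, we find that $x$ vanishes on every $\boldsymbol S_j$. Thus $x=0$. ∎

In particular, the conclusion holds if the associated graph is strongly connected and some subcollection is full spanning, which is [8, Corollary 3.1].

**Remark 3.1.** The first paragraph of the proof establishes the routine facts recorded in [8, Lemmas 3.2 and 3.5]. Equation (3) is the counterpart of the block rank count in [8, Lemma 3.6]. The saving comes from what is carried along a path. In [8] it is the full spanning property, which concerns a new matrix at every step. Here it is only the vanishing of one fixed vector.

**Remark 3.2.** The injectivity does not depend on the full spanning hypothesis, so the path condition alone gives $\dim\mathsf{null}(\Phi)\le\dim\mathsf{null}(\Phi_{\boldsymbol U})$. Also, Definition 2.1 enters only through $H_iA_i=0$. The theorem thus holds for any local matrices with this property, if Definitions 2.2 and 2.3 are applied to them. The weight matrices of [7], formed from exact local coordinates, are an example.

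### 3.2. Hessian LLE

Hessian LLE has no access to $\boldsymbol S_i$. It uses a set of local coordinates $\boldsymbol\Theta_i\subset\mathbb{R}^d$, with one point for each point of $\boldsymbol S_i$, and forms

$$\Psi=\sum_{i=1}^sE_iG_i^\dagger G_iE_i^T,$$

where $G_i$ is the discrete Hessian operator of $\boldsymbol\Theta_i$. In [8], $\Psi$ is compared with $\Phi$ by finding a rigid motion between the two coordinate sets and expanding Kronecker products. The next lemma avoids both steps. It combines the description of the projector underlying the Gram–Schmidt step of [5] (see also [6] and [8, Theorem 3.2]) with the classical formula for a Gram matrix in terms of distances [10].

**Lemma 3.1.** *For an ordered set $\boldsymbol S_0=\{\tau_1,\ldots,\tau_k\}\subset\mathbb{R}^d$, the matrix $H_0^\dagger H_0$ depends only on the distances $\|\tau_a-\tau_b\|_2$.*

**Proof:** Let $L=\mathsf{span}(A_0)$ and $Q=\mathsf{span}([A_0,Y_0])$. Then $H_0^\dagger H_0=Z_0Z_0^\dagger$ is the orthogonal projector onto $\mathsf{span}(Z_0)=Q\cap L^\perp$. The columns of $[A_0,Y_0]$ are the entrywise products of pairs of columns of $A_0$, so

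$$Q=\mathsf{span}\{u\circ v: u,v\in L\}, \tag{4}$$

where $\circ$ is the entrywise product. Hence $L$ determines $H_0^\dagger H_0$.

Let $C$ be the matrix with rows $(\tau_a-\tau_1)^T$. Then $L=\mathsf{span}([e,C])=\mathsf{span}([e,CC^T])$, and

$$2(CC^T)_{ab}=\|\tau_a-\tau_1\|_2^2+\|\tau_b-\tau_1\|_2^2-\|\tau_a-\tau_b\|_2^2 .$$

So the distances determine $L$. ∎

**Theorem 3.2** (Ye and Zhi [8, Theorem 3.4]). *Suppose that, for each $i$, corresponding pairs of points of $\boldsymbol\Theta_i$ and $\boldsymbol S_i$ are at equal distances. Then $\Psi=\Phi$. If the hypotheses of Theorem 3.1 also hold, then $\mathsf{null}(\Psi)=\mathsf{span}([e,T^T])$.*

**Proof:** By Lemma 3.1, $G_i^\dagger G_i=H_i^\dagger H_i$ for each $i$, so $\Psi=\Phi$ by (1). The second assertion is then Theorem 3.1. ∎

## 4. Construction of Neighborhoods

Theorem 3.1 needs a full spanning subcollection to start from. Ye and Zhi [8, Section 4] obtain one by deleting points from a neighborhood one at a time. Their construction relies on $H_0\ne0$, which they prove by elimination and a case analysis [8, Lemma 3.4], and it assumes that the last set still has dimension $d$. A standard interpolation argument gives the first fact, and the assumption turns out to hold automatically.

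**Proposition 4.1.** *Let $\boldsymbol S_0=\{\tau_1,\ldots,\tau_k\}\subset\mathbb{R}^d$ have dimension $d$ and consist of $k\ge d+2$ distinct points. Then $H_0\neq0$. If column $a$ of $H_0$ is nonzero, then $\boldsymbol S_0\setminus\{\tau_a\}$ has dimension $d$ and $\boldsymbol S_0\to\boldsymbol S_0\setminus\{\tau_a\}$.*

**Proof:** Let $L$ and $Q$ be as in the proof of Lemma 3.1. If $H_0=0$, then $Z_0=0$ and $Q=L$. By (4), $L$ is then closed under entrywise products, so it contains the vector of values of every polynomial. For each $a$, the polynomial $\prod_{b\ne a}\|t-\tau_b\|_2^2$ is nonzero at $\tau_a$ and zero at the other points. Hence $L=\mathbb{R}^k$, contrary to $\dim L=d+1<k$.

Now let column $a$ of $H_0$ be nonzero. The rigid connection is immediate from Definition 2.3. If a nonzero affine function vanished on $\boldsymbol S_0\setminus\{\tau_a\}$, it would be nonzero at $\tau_a$, because $\boldsymbol S_0$ has dimension $d$. The $a$-th unit vector would then lie in $L$, and $H_0A_0=0$ would force column $a$ to be zero. ∎

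**Corollary 4.1.** *Starting from such a set $\boldsymbol S_0$, repeatedly delete a point whose column in the current discrete Hessian operator is nonzero, until $d+2$ points remain. This is always possible, and the nested sets obtained, including $\boldsymbol S_0$, form a full spanning collection.*

**Proof:** By Proposition 4.1, each deletion is possible, each set has dimension $d$, and each set is rigidly connected to the next. The operator of the last set is nonzero, acts on $\mathbb{R}^{d+2}$, and annihilates the $(d+1)$-dimensional space of values of affine functions. Its nullity is therefore $d+1$, so this set alone is full spanning. Now apply Theorem 3.1. ∎

## 5. Conclusion

We have proved the null space theorem of Ye and Zhi by showing that restriction to the initial neighborhoods is injective on $\mathsf{null}(\Phi)$. The proof uses only the definitions and basic linear algebra, and the version for Hessian LLE follows because each local projector depends only on distances. As in [8], the conditions on the neighborhoods are sufficient rather than necessary, and the local coordinates are assumed exact. A quantitative form of (3) might be useful for bounding the smallest nonzero eigenvalue of $\Phi$, and hence for treating inexact coordinates.
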